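# A direct proof of the multiplier rule in set-valued optimization with equilibrium constraints, and a corrected existence theorem

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the minimization of a set-valued mapping between Asplund spaces under the constraints $0\in G(x)+Q(x)$ and $x\in\Omega$. We give a short proof of the necessary optimality condition of Bao and Mordukhovich under their original closedness, qualification and sequential normal compactness assumptions. It consists of one separation of a closed set from a convex cone and one weak\* limit, and it needs no calculus of limiting normals or of normal compactness. We also show that their existence theorem for weak minimizers of this problem is false as printed. The same multiplier rule proves a corrected version, in which the feasible values are quasibounded from below and either the feasible set is closed or the Palais-Smale condition is strengthened.

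*Keywords:* set-valued optimization, equilibrium constraints, multiplier rule, Palais-Smale condition, Asplund space

*MSC:* 49J52, 49J53, 90C29, 90C33

## 1. Introduction

The subject of this note is the *set-valued optimization problem with equilibrium constraints* (SOPEC)

$$
\text{minimize } F(x)\quad\text{subject to}\quad 0\in G(x)+Q(x),\quad x\in\Omega. \tag{1.1}
$$

Here $F\colon X\rightrightarrows Z$ and $G,Q\colon X\rightrightarrows Y$ act between Asplund spaces, $\Omega\subset X$, and $Z$ is ordered by a cone $\Theta$. Such constraints go back to Robinson [17]. Vector problems in which both $G$ and $Q$ are set-valued were treated in [1].

Bao and Mordukhovich [3] allowed the cost to be set-valued as well. Their Theorem 4.3 states that, under local closedness, qualification and sequential normal compactness (SNC) assumptions, for a local minimizer $(\bar x,\bar z)$ and $\bar y\in G(\bar x)\cap(-Q(\bar x))$ there is $y^*\in Y^*$ with

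$$
0\in\partial_NF(\bar x,\bar z)+D_N^*G(\bar x,\bar y)(y^*)+D_N^*Q(\bar x,-\bar y)(y^*)+N(\bar x;\Omega). \tag{1.2}
$$

Their Theorem 3.4 asserts the existence of weak minimizers under a condition of the Palais-Smale type.

The proof of (1.2) in [3] has three layers. A problem with one geometric constraint is solved first, by the extremal principle and a limiting argument. The normal cone to an intersection of three sets is then estimated by [13, Corollary 3.37], and the SNC property of that intersection is obtained from [13, Corollary 3.81]. Both corollaries rest on further uses of the extremal principle and further limiting arguments. The existence proof relies in addition on the theory of set-valued variational principles in [2]. For later work in this framework see [4], [14].

Our purpose is to remove these layers. We never form normals to an intersection. Instead we separate the *product* of the four sets $\operatorname{epi}F$, $\operatorname{gph}G$, $\operatorname{gph}Q$, $\Omega$ from one convex cone and pass to the limit once. Apart from two standard facts about Asplund spaces, we quote only Ekeland's principle and Fabian's fuzzy Fermat rule for a convex Lipschitz function on a closed set. This proves [3, Theorem 4.3] in full.

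The existence theorem cannot be proved as printed: Example 4.1 is a counterexample on the real line. We prove it for quasibounded feasible values under either of two repairs, namely closedness of the feasible set or a Palais-Smale condition that also controls the variable $y$. The assumptions of [3] on the minimal points of the sets $F(x)$ turn out to be unnecessary.

The ingredients have a history. Lemma 2.1 is a form of the extremal principle, and its proof follows the scheme of Kruger and Mordukhovich [12] and Mordukhovich and Shao [15]; see [6] for a systematic account. The closest work in method is that of Zheng and Ng [18], [19], who obtain multiplier rules directly from the separation of several sets, for constraints in which each mapping must meet a fixed set; see also [7]. Moving along one direction of $\Theta$ is the scalarization idea of [16], [10], and it is used for cones without interior in [3], [5]. Scalarization is combined with Palais-Smale conditions for set-valued mappings in [11]. What we add is the choice of a single cone that encodes both the optimality and all the constraints of (1.1), the resulting common proof of the two theorems, and the correction.

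Section 2 contains the definitions and the separation lemma. Section 3 proves the necessary conditions. Existence comes last, in Section 4, because we deduce it from the multiplier rule.

The closed unit ball is denoted by $\mathbb B$, and products carry the sum norm. The cone $\Theta\ne\{0\}$ is closed, convex and pointed. We write $z_1\le z_2$ for $z_2-z_1\in\Theta$ and put $\Theta^+:=\{z^*:\langle z^*,\theta\rangle\ge0\text{ for all }\theta\in\Theta\}$.

## 2. Tools of variational analysis

We use the definitions of [3], [13]. Finite products of Asplund spaces are Asplund, and bounded sequences in the dual of an Asplund space have weak\* convergent subsequences.

The *Fréchet normal cone* to a set $C$ at $w\in C$ is

$$
\hat N(w;C):=\{w^*:\ \langle w^*,u-w\rangle\le o(\|u-w\|)\ \text{ as } u\to w,\ u\in C\}.
$$

The *normal cone* $N(\bar w;C)$ consists of the weak\* limits of sequences $w_k^*\in\hat N(w_k;C)$ with $w_k\to\bar w$ in $C$. The set $C$ is *SNC* at $\bar w$ if every such sequence that tends weak\* to zero does so in norm.

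With $\operatorname{epi}F:=\{(x,z):z\in F(x)+\Theta\}$, the *normal coderivative* and the *normal subdifferential* are

$$
D_N^*G(\bar x,\bar y)(y^*):=\{x^*:(x^*,-y^*)\in N((\bar x,\bar y);\operatorname{gph}G)\},
$$

$$
\partial_NF(\bar x,\bar z):=\{x^*:(x^*,-z^*)\in N((\bar x,\bar z);\operatorname{epi}F)\text{ for some }z^*\in\Theta^+,\ \|z^*\|=1\}.
$$

Next consider sequences with

$$
(x_k,z_k)\to(\bar x,\bar z)\text{ in }\operatorname{epi}F,\qquad (x_k^*,-z_k^*)\in\hat N((x_k,z_k);\operatorname{epi}F),\qquad\|z_k^*\|\to0 .
$$

The weak\* limits of such $x_k^*$ form the *mixed singular subdifferential* $\partial_M^\infty F(\bar x,\bar z)$. The mapping $F$ is *partially SNEC* at $(\bar x,\bar z)$ if, along all such sequences, $x_k^*\xrightarrow{w^*}0$ implies $\|x_k^*\|\to0$.

If $C$ contains the ray from $w$ in a direction $d$, then $\langle w^*,d\rangle\le0$ for all $w^*\in\hat N(w;C)$. Hence $\hat N(z;\Theta)\subset-\Theta^+=\hat N(0;\Theta)$ for $z\in\Theta$. If $c+\rho\mathbb B\subset\Theta$ with $\rho>0$, then $\rho\|z^*\|\le\langle z^*,c\rangle$ on $\Theta^+$. Thus $\Theta$ is SNC at the origin whenever $\operatorname{int}\Theta\ne\emptyset$.

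These are the two results that we quote.

**Ekeland's principle** [8]. *Let $f$ be a lower semicontinuous function on a complete metric space $(M,\varrho)$ with values in $(-\infty,\infty]$ and finite infimum. If $\varepsilon>0$ and $f(a)\le\inf f+\varepsilon^2$, then there is $u\in M$ with $\varrho(u,a)\le\varepsilon$ and $f(u)\le f(a)$ that minimizes $f+\varepsilon\varrho(\cdot,u)$ on $M$.*

**The fuzzy Fermat rule** ([9]; a special case of [13, Theorem 2.33]). *Let $g$ be a convex Lipschitz function on an Asplund space. Suppose that $u$ is a local minimizer of $g$ on a set $C$ that is locally closed around $u$. Then for every $\eta>0$ there are points $v$ and $w\in C$ within $\eta$ of $u$, a subgradient $v^*\in\partial g(v)$ in the sense of convex analysis, and $w^*\in\hat N(w;C)$ such that $\|v^*+w^*\|\le\eta$.*

**Lemma 2.1** (separation from a convex cone). *Let $W$ be an Asplund space, $C\subset W$ a set locally closed around $\bar w\in C$, $K\subset W$ a closed convex cone, and $e$ a unit vector. Suppose that for some neighborhood $V$ of $\bar w$,*

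$$
C\cap V\cap(\bar w-se+K)=\emptyset\quad\text{for all }s>0 .
$$

*Then there are $w_k\to\bar w$ in $C$, $w_k^*\in\hat N(w_k;C)$ and $\delta_k\downarrow0$ such that*

$$
\|w_k^*\|=1,\qquad \langle w_k^*,d\rangle\ge-\delta_k\|d\|\quad\text{for all }d\in K. \tag{2.1}
$$

*Proof.* We may assume $\bar w=0$. Choose $r>0$ such that $C_r:=C\cap r\mathbb B$ is closed and lies in $V$, and fix $0<\varepsilon<\min\{r,1/8\}$. The function

$$
h(w):=\operatorname{dist}(w+\varepsilon^2e;K)
$$

is convex, 1-Lipschitz and positive on $C_r$, and $h(0)\le\varepsilon^2$. By Ekeland's principle, some $u\in C_r$ with $\|u\|\le\varepsilon<r$ minimizes $g:=h+\varepsilon\|\cdot-u\|$ on $C_r$, and hence locally on $C$.

Take $v,w,v^*,w^*$ from the fuzzy Fermat rule with $\eta:=\min\{\varepsilon,h(u)/2\}$. Then $\|w\|\le2\varepsilon$ and $h(v)>0$. For every $d\in W$,

$$
\langle w^*,d\rangle\ge g(v)-g(v+d)-\varepsilon\|d\|\ge h(v)-h(v+d)-2\varepsilon\|d\| .
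$$

We use this inequality twice. If $d\in K$, then $h(v+d)\le h(v)$, so $\langle w^*,d\rangle\ge-2\varepsilon\|d\|$. Since $h(v)>0$, there is also $d\neq0$ with $h(v+d)=0$ and $\|d\|\le2h(v)$. This $d$ gives $\|w^*\|\ge\frac12-2\varepsilon\ge\frac14$. So $w^*/\|w^*\|$ satisfies (2.1) with the constant $8\varepsilon$, and it remains to let $\varepsilon\downarrow0$ along a sequence. $\square$

## 3. Necessary optimality conditions for SOPECs

Put

$$
\Xi:=\{(x,y):x\in\Omega,\ y\in G(x),\ -y\in Q(x)\}.
$$

The feasible set $S$ of (1.1) is the projection of $\Xi$ to $X$. We call $(x,y,z)$ a *feasible triple* if $(x,y)\in\Xi$ and $z\in F(x)$.

A pair $(\bar x,\bar z)\in\operatorname{gph}F$ with $\bar x\in S$ is a *local minimizer* if $F(S\cap U)\cap(\bar z-\Theta)=\{\bar z\}$ for some neighborhood $U$ of $\bar x$. When $\operatorname{int}\Theta\neq\emptyset$, it is a *weak local minimizer* if $F(S\cap U)\cap(\bar z-\operatorname{int}\Theta)=\emptyset$ for some such $U$, and a *weak minimizer* if $U=X$ can be taken.

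At a feasible triple $(\bar x,\bar y,\bar z)$ we consider three hypotheses.

**(H1)** The sets $\operatorname{epi}F$, $\operatorname{gph}G$, $\operatorname{gph}Q$, $\Omega$ are locally closed around $(\bar x,\bar z)$, $(\bar x,\bar y)$, $(\bar x,-\bar y)$, $\bar x$, respectively.

**(H2)** If $x_0^*+x_1^*+x_2^*+x_3^*=0$ with

$$
x_0^*\in\partial_M^\infty F(\bar x,\bar z),\quad x_1^*\in D_N^*G(\bar x,\bar y)(y^*),\quad x_2^*\in D_N^*Q(\bar x,-\bar y)(y^*),\quad x_3^*\in N(\bar x;\Omega),
$$

then $y^*=0$ and all $x_i^*=0$.

**(H3)** At least three of the following four properties hold at the points listed in (H1): $F$ is partially SNEC; $\operatorname{gph}G$ is SNC; $\operatorname{gph}Q$ is SNC; $\Omega$ is SNC.

These restate the assumptions of [3, Theorem 4.3] on $F$, $G$, $Q$, $\Omega$. The first qualification condition there says that $x_0^*=0$ in (H2), and the second then says that the other elements vanish. The two SNC alternatives there together make up (H3).

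We start with a rule for approximate solutions. Only the case $\alpha=\beta=0$ is needed for (1.2). The two parameters serve Section 4.

**Theorem 3.1** (multiplier rule for approximate solutions). *Let $\Theta$ be SNC at the origin, and let (H1)–(H3) hold at a feasible triple $(\bar x,\bar y,\bar z)$. Suppose that for a unit vector $c\in\Theta$, numbers $\alpha,\beta\ge0$ and a neighborhood $U$ of $\bar x$,*

$$
\big[(x,y)\in\Xi,\ x\in U,\ (x,\bar z+tc)\in\operatorname{epi}F\big]\ \Longrightarrow\ t+\alpha\|x-\bar x\|+\beta\|y-\bar y\|\ge0. \tag{3.1}
$$

*Then there are $x^*,y_1^*,y_2^*$ with $\|x^*\|\le\alpha$, $\|y_1^*-y_2^*\|\le\beta$ and*

$$
x^*\in\partial_NF(\bar x,\bar z)+D_N^*G(\bar x,\bar y)(y_1^*)+D_N^*Q(\bar x,-\bar y)(y_2^*)+N(\bar x;\Omega). \tag{3.2}
$$

*Proof.* **Separation.** In $W:=(X\times Z)\times(X\times Y)\times(X\times Y)\times X$ put

$$
C:=\operatorname{epi}F\times\operatorname{gph}G\times\operatorname{gph}Q\times\Omega,\qquad \bar w:=\big((\bar x,\bar z),(\bar x,\bar y),(\bar x,-\bar y),\bar x\big),
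$$

$$
A(x,y,t):=\big((x,tc),(x,y),(x,-y),x\big),\qquad K:=\{A(x,y,t):t+\alpha\|x\|+\beta\|y\|\le0\}.
$$

Since $\|A(x,y,t)\|=4\|x\|+2\|y\|+|t|$, the convex cone $K$ is closed and $e:=A(0,0,1)$ is a unit vector.

For $s>0$, each point of $\bar w-se+K$ has the form $\bar w+A(x,y,t)$ with $t+\alpha\|x\|+\beta\|y\|<0$. By (3.1), such a point is not in $C$ when $\bar x+x\in U$. Lemma 2.1 therefore gives $w_k\to\bar w$ in $C$ and unit normals

$$
w_k^*=\big((x_{0k}^*,-z_k^*),(x_{1k}^*,-y_{1k}^*),(x_{2k}^*,-y_{2k}^*),x_{3k}^*\big)\in\hat N(w_k;C)
$$

satisfying (2.1). Varying one block of $w_k$ at a time shows that each block of $w_k^*$ is a Fréchet normal to the corresponding factor of $C$. Also $z_k^*\in\Theta^+$, because $\operatorname{epi}F+(\{0\}\times\Theta)\subset\operatorname{epi}F$.

With $x_k^*:=x_{0k}^*+x_{1k}^*+x_{2k}^*+x_{3k}^*$ we have

$$
\langle w_k^*,A(x,y,t)\rangle=\langle x_k^*,x\rangle-\langle y_{1k}^*-y_{2k}^*,y\rangle-t\langle z_k^*,c\rangle .
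$$

Testing (2.1) on $A(x,0,-\alpha)$ and $A(0,y,-\beta)$, with $x$ and $y$ in the unit balls, gives

$$
\|x_k^*\|\le\alpha\langle z_k^*,c\rangle+(4+\alpha)\delta_k,\qquad
\|y_{1k}^*-y_{2k}^*\|\le\beta\langle z_k^*,c\rangle+(2+\beta)\delta_k. \tag{3.3}
$$

**Passage to the limit.** Along a subsequence, $w_k^*$ converges weak\*. We denote the limits by dropping the index $k$. The four limiting blocks belong to the normal cones of the four sets at the points in (H1), and $z^*\in\Theta^+$. By (3.3) and the weak\* lower semicontinuity of the norm,

$$
\|x^*\|\le\alpha\|z^*\|,\qquad\|y_1^*-y_2^*\|\le\beta\|z^*\|. \tag{3.4}
$$

If $z^*\ne0$, division by $\|z^*\|$ proves the theorem.

Suppose that $z^*=0$. Since $-z_k^*\in\hat N(0;\Theta)$ and $\Theta$ is SNC at the origin, $\|z_k^*\|\to0$. Hence $x_0^*\in\partial_M^\infty F(\bar x,\bar z)$. By (3.4), $\sum_i x_i^*=0$ and $y_1^*=y_2^*$, so (H2) shows that all the limits vanish.

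By (H3), three of the four blocks of $w_k^*$ now tend to zero in norm. So does the fourth, because $\|z_k^*\|\to0$ and, by (3.3), $\|x_k^*\|\to0$ and $\|y_{1k}^*-y_{2k}^*\|\to0$. This contradicts $\|w_k^*\|=1$. $\square$

The main result follows. It is [3, Theorem 4.3] together with its version for weak minimizers.

**Theorem 3.2** (necessary conditions for SOPECs). *Let (H1)–(H3) hold at a feasible triple $(\bar x,\bar y,\bar z)$. Suppose that either $(\bar x,\bar z)$ is a local minimizer of (1.1) and $\Theta$ is SNC at the origin, or $\operatorname{int}\Theta\ne\emptyset$ and $(\bar x,\bar z)$ is a weak local minimizer. Then (1.2) holds for some $y^*\in Y^*$.*

*Proof.* In both cases $\Theta$ is SNC at the origin. Take $U$ from the definition of minimality and a unit vector $c\in\Theta$, with $c\in\operatorname{int}\Theta$ in the second case.

If $x\in S\cap U$, $z\in F(x)$ and $z\le\bar z+tc$ with $t<0$, then $\bar z-z\in|t|c+\Theta$. This set lies in $\Theta\setminus\{0\}$ by pointedness, and in $\operatorname{int}\Theta$ in the second case, which contradicts minimality. Thus (3.1) holds with $\alpha=\beta=0$, and (3.2) becomes (1.2). $\square$

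**Remark 3.3** (role of the fuzzy Fermat rule). The Asplund property has to enter the proof somewhere. Take $X=\ell^1$, $Y=\{0\}$, $Z=\mathbb R$, $\Theta=\mathbb R_+$, $G=Q\equiv\{0\}$, $\Omega=\{0\}$ and $F(x)=\{-\|x\|\}$. Then (H1)–(H3) hold at the minimizer $(0,0)$. Yet $\partial_NF(0,0)=\emptyset$, since the norm of $\ell^1$ is nowhere Fréchet differentiable. The fuzzy Fermat rule, which also underlies the extremal principle used in [3], supplies the required Fréchet normals. It involves no limiting normals, qualification conditions or normal compactness.

## 4. Existence of optimal solutions to SOPECs

In this section $\operatorname{int}\Theta\ne\emptyset$. A subset of $Z$ is *quasibounded from below* if it lies in $M+\Theta$ for some bounded set $M$.

Consider sequences of feasible triples $(x_k,y_k,z_k)$ such that $\{z_k\}$ is quasibounded from below and, for some dual elements,

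$$
\begin{gathered}
x_k^*\in\partial_NF(x_k,z_k)+D_N^*G(x_k,y_k)(y_{1k}^*)+D_N^*Q(x_k,-y_k)(y_{2k}^*)+N(x_k;\Omega),\\
\|x_k^*\|\to0,\qquad\|y_{1k}^*-y_{2k}^*\|\to0 .
\end{gathered}\tag{4.1}
$$

We distinguish two Palais-Smale conditions.

**(PS)** For every such sequence with $y_{1k}^*=y_{2k}^*$, the sequence $\{x_k\}$ has a convergent subsequence.

**(PS′)** For every such sequence, $\{(x_k,y_k)\}$ has a convergent subsequence.

Theorem 3.4 of [3] claims that a weak minimizer exists under the following assumptions: closedness of the four sets in (H1), conditions (H2) and (H3) at all feasible triples, (PS), closedness of the sets of minimal points of $F(x)$, and the requirement that each point of $F(x)$ be above a minimal one. Quasiboundedness of $F(S)$ is not listed there, although the proof needs it. The claim fails even when it is added.

**Example 4.1** (failure of the printed existence theorem). Let $X=Y=Z=\mathbb R$, $\Theta=\mathbb R_+$, $\Omega=[0,1]$, and

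$$
F(x)=\{x\},\qquad Q(x)=(-\infty,0],\qquad G(x)=\{1/x\}\ \ (x\ne0),\qquad G(0)=\{-1\}.
$$

The four sets are closed, and the assumptions on minimal points are trivial. Condition (H3) is automatic in finite dimensions, and (PS) holds because $\Omega$ is compact.

The feasible triples are $(x,1/x,x)$ with $0<x\le1$. At each of them $(x,-1/x)$ is interior to $\operatorname{gph}Q$, which forces $y^*=0$ and $x_2^*=0$ in (H2). Since $F$ and $G$ are smooth near $x$, we get $x_0^*=x_1^*=0$, and then $x_3^*=0$. So (H2) holds. Nevertheless $F(S)=(0,1]$ is bounded and has no weak minimal point.

The difficulty is that the projection $S$ of the closed set $\Xi$ need not be closed. The reduction in [3] takes place in $X\times Y$, and so it calls for (PS′) in place of (PS). Addressing either point repairs the theorem.

**Theorem 4.2** (existence of weak minimizers to SOPECs). *Let $\operatorname{int}\Theta\neq\emptyset$, let $\operatorname{epi}F$, $\operatorname{gph}G$, $\operatorname{gph}Q$ and $\Omega$ be closed, and let $F(S)$ be nonempty and quasibounded from below. Assume (H2) and (H3) at every feasible triple, and one of the following:*

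(a) *$S$ is closed and (PS) holds;*

(b) *(PS′) holds.*

*Then (1.1) has a weak minimizer.*

*Proof.* Fix a unit vector $c\in\operatorname{int}\Theta$ and put $\varphi(x):=\inf\{t:(x,tc)\in\operatorname{epi}F\}$. Since $\operatorname{epi}F$ is closed and $c\in\Theta$, for real $t$ we have

$$
\varphi(x)\le t\iff(x,tc)\in\operatorname{epi}F. \tag{4.2}
$$

In particular, $\varphi$ is lower semicontinuous.

For each bounded set $M\subset Z$ there is $R>0$ with $Rc\pm M\subset\Theta$. Applied to singletons, this shows that $\varphi(x)<\infty$ whenever $F(x)\neq\emptyset$. Applied to $M$ with $F(S)\subset M+\Theta$, it shows that $x\in S$ and $\varphi(x)\le t$ imply $(t+R)c\in\Theta$, whence $t\ge-R$. Thus $m:=\inf_S\varphi$ is finite.

Apply Ekeland's principle to $\varphi$ with $\varepsilon=1/k$, on the closed set $S$ in case (a) and on the closed set $\Xi$ in case (b). Put $\beta_k:=0$ in case (a) and $\beta_k:=1/k$ in case (b). We obtain $(x_k,y_k)\in\Xi$, with any admissible $y_k$ in case (a), such that $\varphi(x_k)\le m+k^{-2}$ and

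$$
\varphi(x_k)\le\varphi(x)+k^{-1}\|x-x_k\|+\beta_k\|y-y_k\|\quad\text{for all }(x,y)\in\Xi. \tag{4.3}
$$

By (4.2) there is $z_k\in F(x_k)$ with $z_k\le\varphi(x_k)c$. If $(x,z_k+tc)\in\operatorname{epi}F$, then $\varphi(x)\le\varphi(x_k)+t$. Hence (4.3) implies (3.1) at $(x_k,y_k,z_k)$ with $U=X$, $\alpha=1/k$ and $\beta=\beta_k$. Theorem 3.1 yields (4.1), with $y_{1k}^*=y_{2k}^*$ in case (a). Also $\{z_k\}\subset F(S)$ is quasibounded from below.

In either case, therefore, a subsequence of $\{x_k\}$ converges to some $\bar x\in S$. Lower semicontinuity gives $\varphi(\bar x)=m$, and (4.2) gives $\bar z\in F(\bar x)$ with $\bar z\le mc$.

If some $z\in F(S)$ had $\bar z-z\in\operatorname{int}\Theta$, then $z\le(m-s)c$ for small $s>0$, contrary to the definition of $m$. So $(\bar x,\bar z)$ is a weak minimizer. $\square$

**Remark 4.3** (special cases). Under the closedness assumptions of Theorem 4.2, the set $S$ is automatically closed when $G$ is single-valued and continuous, as in Robinson's model. For $Y=\{0\}$ and $G=Q\equiv\{0\}$ we have $S=\Omega$. Theorems 3.2 and 4.2(a) then give the results of [3] for geometric constraints, namely Theorems 4.1 and 3.2 there. The latter is obtained without its compactness and domination assumptions on the minimal points of $F(x)$.

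## References

[1] *T. Q. Bao, P. Gupta, B. S. Mordukhovich*: Necessary conditions in multiobjective optimization with equilibrium constraints. J. Optim. Theory Appl. 135 (2007), 179–203.

[2] *T. Q. Bao, B. S. Mordukhovich*: Variational principles for set-valued mappings with applications to multiobjective optimization. Control Cybern. 36 (2007), 531–562.

[3] *T. Q. Bao, B. S. Mordukhovich*: Existence of minimizers and necessary conditions in set-valued optimization with equilibrium constraints. Appl. Math. 52 (2007), 453–472.

[4] *T. Q. Bao, B. S. Mordukhovich*: Relative Pareto minimizers for multiobjective problems: existence and optimality conditions. Math. Program. 122 (2010), 301–347.

[5] *T. Q. Bao, C. Tammer*: Lagrange necessary conditions for Pareto minimizers in Asplund spaces and applications. Nonlinear Anal. 75 (2012), 1089–1103.

[6] *H. T. Bui, A. Y. Kruger*: Extremality, stationarity and generalized separation of collections of sets. arXiv:1808.05740.

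[7] *N. D. Cuong, A. Y. Kruger, N. H. Thao*: Extremality of families of sets and set-valued optimization. arXiv:2407.20473.

[8] *I. Ekeland*: On the variational principle. J. Math. Anal. Appl. 47 (1974), 324–353.

[9] *M. Fabian*: Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss. Acta Univ. Carolin. Math. Phys. 30 (1989), 51–56.

[10] *C. Gerth, P. Weidner*: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. 67 (1990), 297–320.

[11] *T. X. D. Ha*: The Ekeland variational principle for Henig proper minimizers and super minimizers. J. Math. Anal. Appl. 364 (2010), 156–170.

[12] *A. Y. Kruger, B. S. Mordukhovich*: Extremal points and the Euler equation in nonsmooth optimization problems. Dokl. Akad. Nauk BSSR 24 (1980), 684–687.

[13] *B. S. Mordukhovich*: Variational Analysis and Generalized Differentiation I. Basic Theory. Springer, Berlin, 2006.

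[14] *B. S. Mordukhovich, O. Nguyen*: Subdifferential calculus for ordered set-valued mappings between infinite-dimensional spaces. arXiv:2410.11362.

[15] *B. S. Mordukhovich, Y. Shao*: Extremal characterizations of Asplund spaces. Proc. Amer. Math. Soc. 124 (1996), 197–205.

[16] *A. Pascoletti, P. Serafini*: Scalarizing vector optimization problems. J. Optim. Theory Appl. 42 (1984), 499–524.

[17] *S. M. Robinson*: Generalized equations and their solutions. I. Basic theory. Math. Program. Study 10 (1979), 128–141.

[18] *X. Y. Zheng, K. F. Ng*: The Lagrange multiplier rule for multifunctions in Banach spaces. SIAM J. Optim. 17 (2006), 1154–1175.

[19] *X. Y. Zheng, K. F. Ng*: A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization. SIAM J. Optim. 21 (2011), 886–911.
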